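# NECESSARY AND SUFFICIENT CONDITIONS FOR LIPSCHITZ STABILITY OF STOCHASTIC PROGRAMS WITH COMPLETE RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the optimal set of a two-stage program with complete linear recourse and random right-hand side can move, in the Hausdorff distance, when the probability measure is perturbed. Römisch and Schultz [*SIAM J. Optim.*, 6 (1996), pp. 531–547] obtained a Lipschitz estimate in a subgradient distance for convex quadratic costs, polyhedral constraints, a bounded optimal set, and a locally strongly convex expected recourse function. For convex piecewise linear-quadratic costs, polyhedral constraints, and any nonempty optimal set, we show that such an estimate holds if and only if the objective grows quadratically in the tender, taken modulo the directions in which the recourse cost is linear. The estimate then also holds in a smaller, graphical distance and in the Prokhorov metric. Conversely, the growth condition already follows from Lipschitz stability in total variation. The same is true for every Hölder exponent. For arbitrary convex costs and constraints with a nonempty bounded optimal set, the moduli of continuity in all four distances are described by finite-dimensional error bounds. Applications include error estimates for corrupted samples and, under a support condition, a characterization of $\sqrt n$-consistency in the piecewise linear-quadratic case.

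**Key words.** two-stage stochastic programs, Hausdorff stability, growth conditions, graphical distance, Prokhorov metric, empirical measures

**AMS subject classifications.** 90C15, 90C31

## 1. Introduction.

This paper is about the dependence of the optimal set of

$$P(\mu)\qquad \min\{F_\mu(x):=g(x)+Q_\mu(Ax):\ x\in C\} \tag{1.1}$$

on the measure $\mu$, where

$$Q_\mu(\zeta)=\int_{\mathbb R^s}Q(z-\zeta)\,\mu(dz),\qquad Q(t)=\min\{q^Tv:\ Wv=t,\ v\ge0\}. \tag{1.2}$$

Throughout, $g:\mathbb R^m\to\mathbb R$ is convex and $C\subset\mathbb R^m$ is nonempty, closed, and convex. Measures are taken from the set $\mathcal M_1$ of Borel probability measures on $\mathbb R^s$ with finite first moment. The vector $Ax$ is called the tender. We write $\varphi(\mu)$ for the optimal value and $\psi(\mu)$ for the optimal set. The Hausdorff distance is $d_H$, with $d_H(X,\emptyset)=\infty$ for $X\ne\emptyset$.

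Building on an upper Lipschitz estimate of Shapiro [20], Römisch and Schultz introduced the subgradient distance

$$d(\mu,\nu;U)=\sup\{\|u\|:\ u\in\partial(Q_\nu-Q_\mu)(Ax),\ x\in U\},$$

where $\partial$ is Clarke's subdifferential. Their main theorem [18, Theorem 2.4] assumes that $g$ is convex quadratic, $C$ is polyhedral, $\psi(\mu)$ is nonempty and bounded, and $Q_\mu$ is strongly convex near $A\psi(\mu)$. It concludes that, for a suitable neighbourhood $U$ of $\psi(\mu)$,

$$d_H(\psi(\mu),\psi(\nu))\le L\,d(\mu,\nu;U)\quad\text{whenever } d(\mu,\nu;U)<\delta . \tag{1.3}$$

A simple example shows that there is room for improvement in both the hypotheses and the distance.

*Example* 1.1. Take $m=2$, $s=1$, $g=0$, $A=(1,0)$, $C=\mathbb R^2$, and $Q(t)=|t|$. Then $\psi(\nu)$ is the product of the set of medians of $\nu$ with $\mathbb R$. Let $\mu$ be the Dirac measure $\delta_0$. If the Prokhorov distance $d_P(\mu,\nu)$ is below $1/2$, then $d_H(\psi(\mu),\psi(\nu))\le d_P(\mu,\nu)$. Yet $Q_\mu$ is not strongly convex and $\psi(\mu)$ is unbounded. Moreover, $d(\mu,\delta_\varepsilon;U)=2$ for every $\varepsilon>0$ and every neighbourhood $U$ of $0$.

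The distance $d$ compares subgradients at the same point. We use instead the excess $e$ of the graph of $\partial Q_\nu$ over the graph of $\partial Q_\mu$. It is bounded both by $d$ and by a multiple of $d_P$. These two are in turn bounded by multiples of the total variation distance $d_{TV}$.

Our main result (Theorem 2.7 and Corollary 2.8) concerns convex piecewise linear-quadratic $g$ and polyhedral $C$. Fix $\bar x\in\psi(\mu)$, and let $\Pi$ be the orthogonal projection onto the subspace parallel to the dual feasible set of the second stage. We prove that $\psi$ satisfies a Hausdorff–Lipschitz estimate at $\mu$ in one of the distances $e,d,d_P,d_{TV}$ if and only if it does so in all four, and that this happens exactly when, for some $c>0$,

$$F_\mu(x)\ge\varphi(\mu)+c\,\|\Pi A(x-\bar x)\|^2\quad\text{for all } x\in C \text{ near } \bar x. \tag{1.4}$$

The optimal set may be unbounded. When (1.4) fails, we decide whether $\psi$ is continuous at $\mu$ and, if it is, determine its modulus of continuity up to constants and a linear term.

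For arbitrary convex $g$ and $C$, with $\psi(\mu)$ nonempty and bounded, Theorem 2.6 shows that there are at most two different moduli, one for $d$ and $d_{TV}$ and one for $e$ and $d_P$. It also gives a necessary and sufficient condition for (1.3) in this generality. Examples 2.12 and 2.13 show that the main result does not extend to all convex $g$. Section 3 treats empirical measures. As in [18], all these estimates compare a perturbed problem with the fixed problem $P(\mu)$.

Earlier work on this model gives sufficient conditions for stability. Hölder estimates with exponent $1/2$ in Wasserstein distances are proved under strong convexity in [17] and, for risk-averse models, in [6]. Dentcheva and Römisch [8] continue the analysis of [18] and use Lipschitz and quadratic growth conditions to differentiate the solution mapping. Römisch and Wets [19] obtain Lipschitz estimates for $\varepsilon$-optimal sets, and Liu, Römisch, and Xu [14] treat stochastic generalized equations. Graph distances of subdifferentials are a classical tool of variational analysis [2]. Recently, Le [13] proved graphical convergence of set-valued integrals, in the sense of the excess, under weak convergence of measures, and Tian and Royset [22] proved laws of large numbers in a Lipschitz pseudometric closely related to $d$.

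Several ingredients below are borrowed. The factorization of $\psi$ through the tender comes from [18], where it rests on [12]; see [23] for a recent general version. The proof in [18] uses strong convexity only through a growth inequality, so the sufficiency of (1.4) for (1.3) is close to what is done there. The main new assertions are the necessity and the passage from $d$ to $e$. For linear perturbations of a convex function, the link between stability and quadratic growth is known [1], and we use Ekeland's principle as is customary there. However, a change of measure cannot in general produce a prescribed linear perturbation, and Example 2.13 shows that this obstruction is real. We overcome it by constructing measures close to $\mu$ with a prescribed optimal set (Lemmas 2.4 and 2.5).

## 2. Stability.

We make the usual assumptions:

- (A1) $\{Wv: v\ge0\}=\mathbb R^s$;
- (A2) $\{u: W^Tu\le q\}\ne\emptyset$;
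- (A3) $\mu\in\mathcal M_1$.

They are in force for the rest of the paper. By (A1) and (A2), $D:=\{-u:W^Tu\le q\}$ is a nonempty polytope. By linear programming duality, $Q(z-\zeta)=\sigma(\zeta-z)$, where $\sigma$ is the support function of $D$. Let $v_1,\dots,v_p$ be the vertices of $D$, and put $K=\max_i\|v_i\|$. The projection $\Pi$ has range $\operatorname{span}(D-D)$. Norms are Euclidean unless indicated otherwise.

The set $\partial\sigma(y)$ is a face of $D$, and $\partial\sigma(0)=D$. By [5, Theorem 2.7.2], $\partial Q_\nu(\zeta)$ consists of the $\nu$-integrals of the measurable selections of $z\mapsto\partial\sigma(\zeta-z)$. In particular, $\partial Q_\nu(\zeta)\subset D$. Let $h$ be the sum of $g$ and the indicator function of $C$, and put

$$\Lambda(x)=\{u\in D:\ -A^Tu\in\partial h(x)\}.$$

This set is compact, possibly empty, and

$$x\in\psi(\nu)\iff\Lambda(x)\cap\partial Q_\nu(Ax)\ne\emptyset. \tag{2.1}$$

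If $\nu^v$ denotes the translate of $\nu$ by $v\in\mathbb R^s$, then $\partial Q_{\nu^v}(\zeta+v)=\partial Q_\nu(\zeta)$.

For nonempty $U\subset\mathbb R^m$ we define the *graphical distance*

$$e(\mu,\nu;U)=\sup\{\operatorname{dist}((Ax,u),\operatorname{gph}\partial Q_\mu):\ x\in U,\ u\in\partial Q_\nu(Ax)\},$$

where pairs carry the norm $\max\{\|\zeta\|,\|u\|\}$. It need not be symmetric in $\mu$ and $\nu$. We set $d_{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. By Strassen's theorem [9, §11.6], $d_P(\mu,\nu)$ is the infimum of all $\varepsilon$ for which there are random vectors $Z,Z'$ with laws $\mu,\nu$ and $\mathbf P(\|Z-Z'\|>\varepsilon)\le\varepsilon$. One has $d_P\le d_{TV}$.

As a function of $z$, the difference $\sigma(\zeta-z)-\sigma(\zeta'-z)$ lies between the minimum and the maximum of $u^T(\zeta-\zeta')$ over $u\in D$. Therefore

$$|(Q_\nu-Q_\mu)(\zeta)-(Q_\nu-Q_\mu)(\zeta')|\le \operatorname{diam}D\cdot d_{TV}(\mu,\nu)\,\|\Pi(\zeta-\zeta')\|. \tag{2.2}$$

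In particular, $(Q_\nu-Q_\mu)(\zeta)$ depends only on $\Pi\zeta$. Clarke's sum rule gives

$$\partial Q_\nu(\zeta)\subset\partial Q_\mu(\zeta)+\partial(Q_\nu-Q_\mu)(\zeta). \tag{2.3}$$

Hence

$$e(\mu,\nu;U)\le d(\mu,\nu;U)\le\operatorname{diam}D\cdot d_{TV}(\mu,\nu). \tag{2.4}$$

A function on $\mathbb R^n$ is *piecewise linear-quadratic* if $\mathbb R^n$ is covered by finitely many polyhedra on each of which the function is a polynomial of degree at most two. The first two lemmas are auxiliary results about such functions.

LEMMA 2.1. *Let $f:\mathbb R^n\to\mathbb R$ be convex and piecewise linear-quadratic. There is a finite set $\mathcal A_f$ of unit vectors such that, for every smooth compactly supported probability density $\eta$,*

$$\nabla^2(f*\eta)(x)=\sum_{a\in\mathcal A_f}w_a(x)\,aa^T$$

*with continuous functions $w_a\ge0$.*

*Proof.* Choose finitely many hyperplanes such that $f$ is a polynomial of degree at most two on each cell of their arrangement. The Hessian on a cell is constant and positive semidefinite, so it is a nonnegative combination of matrices $aa^T$.

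Across a facet with unit normal $a$, the tangential derivatives of $f$ agree because $f$ is continuous. The gradient therefore jumps by $\beta(x)a$, and $\beta\ge0$ by convexity. By the Gauss–Green formula, the distributional Hessian of $f$ is the sum of the cellwise Hessians and of the surface measures $\beta\,aa^T\,dS$ on the facets. Convolution with $\eta$ gives the assertion. □

The next proof uses a classical fact about weighted least squares, associated with Dikin, Stewart, and Todd; see [3], [21]. Let $a_j\in\mathbb R^m$, $w_j\ge0$, and $\beta_j\in\mathbb R$ be finite families, with $\sum_jw_ja_ja_j^T$ nonsingular. By Cramer's rule and the Cauchy–Binet formula, the solution of

$$\sum_jw_ja_j(a_j^Ty-\beta_j)=0 \tag{2.5}$$

is a convex combination of the vectors $M_J^{-1}\beta_J$. Here $J$ runs through the $m$-element index sets for which the matrix $M_J$ with rows $a_j^T$, $j\in J$, is nonsingular. The coefficients are proportional to $(\det M_J)^2\prod_{j\in J}w_j$. Thus

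$$\|y\|\le\chi\max_j|\beta_j|, \tag{2.6}$$

where $\chi$ depends on the vectors $a_j$ but not on the weights. Proximity bounds of a similar flavour, independent of the number of scenarios, are known in stochastic integer programming [7].

LEMMA 2.2. *Let $g$ be piecewise linear-quadratic, let $G$ be a matrix with $m$ columns, and put $C(b)=\{x:Gx\le b\}$. There is $\chi\ge1$, depending only on $g,A,Q,G$, with the following property. Let $Z,Z'$ have laws $\nu,\nu'\in\mathcal M_1$, and suppose that*

$$\|Z-Z'\|\le\varepsilon\ \text{ a.s.},\qquad\|b-b'\|_\infty\le\varepsilon,\qquad C(b')\neq\emptyset .$$

*If $c\in\mathbb R^m$ and $x_0$ minimizes $F_\nu(x)+c^Tx$ on $C(b)$, then $F_{\nu'}(x)+c^Tx$ has a minimizer on $C(b')$ within distance $\chi\varepsilon$ of $x_0$.*

*Proof.* Let $g_k,Q_k$ be mollifications of $g,Q$ with kernels supported in balls of radius $1/k$ about zero. Then $g_k\to g$ locally uniformly and $Q_k\to Q$ uniformly. Since $Q$ is Lipschitz, each $Q_k$ has bounded first and second derivatives. Taking traces shows that its weights $w_a$ from Lemma 2.1 are bounded.

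Put $Z_\tau=Z+\tau(Z'-Z)$ and $b_\tau=b+\tau(b'-b)$, and let $G_l^T$ be the rows of $G$. For $\lambda>0$ consider

$$\Phi_k(x,\tau)=f_k(x,\tau)+k\sum_l(G_l^Tx-b_{\tau,l})_+^3,$$

where

$$f_k(x,\tau)=g_k(x)+c^Tx+\mathbf E\,Q_k(Z_\tau-Ax)+\tfrac\lambda2\|x-x_0\|^2 .$$

The function $\Phi_k$ is $C^2$ and strongly convex in $x$. By the implicit function theorem, its minimizer $x=x_k(\tau)$ is $C^1$ in $\tau$. Differentiating $\nabla_x\Phi_k=0$ gives

$$\begin{aligned}0={}&(\nabla^2g_k(x)+\lambda I)\dot x+\sum_{a\in\mathcal A_Q}A^Ta\;\mathbf E\big[w_a(Z_\tau-Ax)\,(a^TA\dot x-a^T(Z'-Z))\big]\\&+6k\sum_l(G_l^Tx-b_{\tau,l})_+\,G_l\,(G_l^T\dot x-(b_l'-b_l)).\end{aligned}$$

This is a nonsingular system of the form (2.5), with three kinds of terms:

- The elements of $\mathcal A_g$ and the coordinate vectors occur with $\beta_j=0$.
- The vector $G_l$ occurs with $\beta_j=b_l'-b_l$.
- The vector $A^Ta$ occurs with weight $\mathbf Ew_a$ and $\beta_j=\mathbf E[w_a\,a^T(Z'-Z)]/\mathbf Ew_a$. We put $\beta_j=0$ if the weight vanishes.

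All $|\beta_j|$ are at most $\varepsilon$, and the list of vectors depends only on $g,A,Q,G$. By (2.6), $\|x_k(1)-x_k(0)\|\le\chi\varepsilon$.

Let $\tau\in\{0,1\}$ and $\hat x\in C(b_\tau)$. Then $\Phi_k(x_k(\tau),\tau)\le f_k(\hat x,\tau)$, and strong convexity gives

$$\|x_k(\tau)-\hat x\|\le2\|\nabla_xf_k(\hat x,\tau)\|/\lambda .$$

The right side is bounded in $k$, because the convex functions $f_k(\cdot,\tau)$ converge locally uniformly. The penalty terms at $x_k(\tau)$ are then bounded as well. Hence every cluster point of $x_k(\tau)$ lies in $C(b_\tau)$ and minimizes $\lim_kf_k(\cdot,\tau)$ there.

For $\tau=0$ the unique such minimizer is $x_0$. Thus the minimizer $x^\lambda$ of $F_{\nu'}(x)+c^Tx+\frac\lambda2\|x-x_0\|^2$ on $C(b')$ satisfies $\|x^\lambda-x_0\|\le\chi\varepsilon$. Any cluster point of $x^\lambda$ as $\lambda\downarrow0$ has the required properties. □

The next three lemmas hold for arbitrary convex $g$ and $C$.

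LEMMA 2.3. *There is $c_0$, depending only on $Q$, such that $e(\mu,\nu;\mathbb R^m)\le c_0\,d_P(\mu,\nu)$ for all $\mu,\nu\in\mathcal M_1$.*

*Proof.* Let $\varepsilon>d_P(\mu,\nu)$, and take $Z,Z'$ as in Strassen's theorem. Put $Z''=Z'$ if $\|Z-Z'\|\le\varepsilon$, and $Z''=Z$ otherwise. The law $\nu''$ of $Z''$ belongs to $\mathcal M_1$, and $d_{TV}(\nu,\nu'')\le\varepsilon$.

Let $u\in\partial Q_\nu(\zeta)$. By (2.2) and (2.3) there is $u'\in\partial Q_{\nu''}(\zeta)$ with $\|u-u'\|\le\varepsilon\operatorname{diam}D$. The point $\zeta$ minimizes $Q_{\nu''}(y)-u'^Ty$ on $\mathbb R^s$. Apply Lemma 2.2 to $Z''$ and $Z$, with $g=0$, $A=I$, and no constraints. It gives a minimizer $\zeta'$ of $Q_\mu(y)-u'^Ty$ with $\|\zeta'-\zeta\|\le\chi_0\varepsilon$, where $\chi_0$ depends only on $Q$. Since $(\zeta',u')\in\operatorname{gph}\partial Q_\mu$, we may take $c_0=\max\{\chi_0,\operatorname{diam}D\}$. □

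The necessity proofs rest on the following observation. A subgradient can be moved anywhere in $D$, even to its boundary, at a proportional cost in total variation.

LEMMA 2.4. *There is $H>0$, depending only on $D$, with the following property. If $u'\in\partial Q_\mu(\zeta)$ and $u\in D$, then some $\mu'\in\mathcal M_1$ satisfies*

$$u\in\partial Q_{\mu'}(\zeta),\qquad d_{TV}(\mu,\mu')\le H\|u-u'\|.$$

*Proof.* Write $u'=\int u(z)\,\mu(dz)$ with a measurable selection $u(z)\in\partial\sigma(\zeta-z)$. Triangulate $D$ using only its vertices. Barycentric coordinates give measurable functions $\lambda_i\ge0$ with

$$\sum_i\lambda_i(z)=1,\qquad u(z)=\sum_i\lambda_i(z)v_i .$$

Since $\partial\sigma(\zeta-z)$ is a face of $D$, it contains $v_i$ whenever $\lambda_i(z)>0$. The numbers $\pi_i=\int\lambda_i\,d\mu$ form a probability vector with $\sum_i\pi_iv_i=u'$.

The linear system

$$\pi'\ge0,\qquad\sum_i\pi_i'=1,\qquad\sum_i\pi'_iv_i=u$$

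is solvable because $u\in D$. Hoffman's theorem [10] bounds the distance to its solution set by a multiple of the residual, with a constant that depends only on the coefficient matrix. So there is a solution with $\|\pi'-\pi\|_1\le H\|u-u'\|$. Define

$$\mu_i'(dz)=\min\{1,\pi_i'/\pi_i\}\,\lambda_i(z)\,\mu(dz)+(\pi'_i-\pi_i)_+\,\delta_\zeta(dz),\qquad\mu'=\sum_i\mu_i',$$

omitting the first term of $\mu_i'$ if $\pi_i=0$.

The measure $\mu_i'$ has mass $\pi'_i$, so $\mu'\in\mathcal M_1$. The inequality $\mu'\le\mu+\|\pi'-\pi\|_1\delta_\zeta$ gives the bound on $d_{TV}$. Finally, $v_i\in\partial\sigma(\zeta-z)$ for $\mu'_i$-almost all $z$, where at $z=\zeta$ we use $\partial\sigma(0)=D$. Integrating the subgradient inequalities and summing over $i$ yields $u=\sum_i\pi_i'v_i\in\partial Q_{\mu'}(\zeta)$. □

We measure the violation of the optimality condition (2.1) for $P(\mu)$ by two residuals:

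$$r_0(x)=\min_{u\in\Lambda(x)}\operatorname{dist}(u,\partial Q_\mu(Ax)),\qquad r_1(x)=\min_{u\in\Lambda(x)}\operatorname{dist}((Ax,u),\operatorname{gph}\partial Q_\mu).$$

Both are $+\infty$ if $\Lambda(x)=\emptyset$. We also need the optimal set of a deterministic program,

$$S(x)=\psi(\delta_{Ax})=\operatorname{argmin}\{g(x')+Q(Ax-Ax'):\ x'\in C\}.$$

LEMMA 2.5. (a) *If $x\in\psi(\nu)$, then $x\in S(x)\subset\psi(\nu)$, and*

$$\psi((1-\tau)\nu+\tau\delta_{Ax})=S(x)\qquad\text{for }0<\tau<1 .$$

(b) *Let $t>0$. If $r_0(x)\le t$, then $S(x)=\psi(\nu)$ for some $\nu\in\mathcal M_1$ with $d_{TV}(\mu,\nu)\le(H+1)t$. If $r_1(x)\le t$, the same holds with $d_P(\mu,\nu)\le(H+2)t$.*

*Proof.* (a) By (2.1), $\Lambda(x)\ne\emptyset$. Since $\partial Q_{\delta_{Ax}}(Ax)=D$, (2.1) also gives $x\in S(x)$. For $x'\in S(x)$, subadditivity of $Q$ yields

$$F_\nu(x')-F_\nu(x)\le g(x')+Q(Ax-Ax')-g(x)=0 .$$

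Thus $S(x)\subset\psi(\nu)$. The objective of the mixture is $(1-\tau)F_\nu+\tau F_{\delta_{Ax}}$, and $x$ minimizes both terms on $C$. Its optimal set is therefore $\psi(\nu)\cap S(x)=S(x)$.

(b) Choose $u\in\Lambda(x)$ and $(\zeta,u')\in\operatorname{gph}\partial Q_\mu$ within distance $t$ of $(Ax,u)$. In the first case take $\zeta=Ax$. Let $\mu'$ be given by Lemma 2.4, and let $\mu''$ be its translate by $Ax-\zeta$. Then $u\in\partial Q_{\mu''}(Ax)$, so $x\in\psi(\mu'')$.

Put $\nu=(1-\tau)\mu''+\tau\delta_{Ax}$ with $0<\tau<\min\{t,1\}$. By (a), $\psi(\nu)=S(x)$. Reweighting and mixing cost at most $Ht$ and $t$ in total variation. The translation is absent in the first case, and costs at most $t$ in $d_P$ in the second. □

For each of our four distances we introduce the modulus of continuity of $\psi$ at $\mu$:

$$\omega_e(t)=\sup\{d_H(\psi(\mu),\psi(\nu)):\ \nu\in\mathcal M_1,\ e(\mu,\nu;U)\le t\},$$

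and likewise $\omega_d,\omega_P,\omega_{TV}$. These will be compared with the functions

$$\theta_i(t)=\sup\{d_H(\psi(\mu),S(x)):\ r_i(x)\le t\},\qquad i=0,1,$$

in which the supremum is taken over points of $\mathbb R^m$ rather than over measures.

THEOREM 2.6. *Let $g$ be convex and $C$ closed and convex. Suppose that $\psi(\mu)$ is nonempty and bounded, and let $U$ be a neighbourhood of $\psi(\mu)$. There are $L,\delta>0$ such that, for $0<t<\delta$,*

$$\omega_d(t)\le\theta_0(t)\le\omega_{TV}(Lt)\le\omega_d(L^2t),$$

$$\omega_e(t)\le\theta_1(t)\le\omega_P(Lt)\le\omega_e(L^2t).$$

*In particular, an estimate of the form* (1.3) *holds if and only if it holds with $d_{TV}$ in place of $d$, and if and only if $\theta_0(t)=O(t)$ as $t\downarrow0$.*

*Proof.* We begin with a localization estimate that does not use the boundedness of $\psi(\mu)$. Let $\bar x\in\psi(\mu)$, and let $N\subset U$ be compact and convex with $\bar x\in N$. Write $e=e(\mu,\nu;U)$. We claim that every minimizer $x$ of $F_\nu$ on $C\cap N$ satisfies

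$$F_\mu(x)-\varphi(\mu)\le(2K+\|A\|\operatorname{diam}N)\,e. \tag{2.7}$$

By optimality of $x$, there is $u\in\partial Q_\nu(Ax)$ with $g(\bar x)\ge g(x)-u^TA(\bar x-x)$. Choose $(\zeta,u')\in\operatorname{gph}\partial Q_\mu$ within distance $e$ of $(Ax,u)$. As $Q_\mu$ is $K$-Lipschitz,

$$\begin{aligned}Q_\mu(A\bar x)&\ge Q_\mu(\zeta)+u'^T(A\bar x-\zeta)\\&\ge Q_\mu(Ax)+u^TA(\bar x-x)-(2K+\|A\|\operatorname{diam}N)\,e .\end{aligned}$$

Adding the two inequalities proves (2.7).

Now take $N=\{x:\operatorname{dist}(x,\psi(\mu))\le R\}$, with $R>0$ so small that $N\subset U$. The function $F_\mu-\varphi(\mu)$ has a positive lower bound on $C\cap\operatorname{bd}N$. For small $e$, (2.7) therefore places all minimizers of $F_\nu$ on $C\cap N$ in $\operatorname{int}N$. By convexity they are optimal for $P(\nu)$. The convex set $\psi(\nu)$ thus meets $\operatorname{int}N$ and misses $\operatorname{bd}N$, so $\emptyset\ne\psi(\nu)\subset U$.

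By (2.1) and (2.3), every $x\in\psi(\nu)$ then satisfies $r_1(x)\le e(\mu,\nu;U)$ and $r_0(x)\le d(\mu,\nu;U)$. Lemma 2.5(a) gives $\psi(\nu)=\bigcup_{x\in\psi(\nu)}S(x)$, and hence

$$d_H(\psi(\mu),\psi(\nu))\le\sup_{x\in\psi(\nu)}d_H(\psi(\mu),S(x)).$$

Since $e\le d$, this proves the first inequality in both chains. The second is Lemma 2.5(b). The third follows from (2.4) and Lemma 2.3, with $L=\max\{H+2,c_0,\operatorname{diam}D\}$. □

We turn to the main result. For piecewise linear-quadratic models, the two moduli in Theorem 2.6 agree up to constants and a linear term, and they can be read off from the objective function. Given $\bar x\in\psi(\mu)$, put

$$\rho(x)=\|\Pi A(x-\bar x)\|,\qquad\gamma(t)=\sup\{\rho(x):\ x\in C,\ F_\mu(x)-\varphi(\mu)\le t\rho(x)\}.$$

The function $\gamma$ is nondecreasing, with values in $[0,\infty]$. A related modulus governs the local complexity of stochastic convex minimization [4].

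THEOREM 2.7. *Let $g$ be convex piecewise linear-quadratic and $C$ polyhedral. Let $\bar x\in\psi(\mu)$, and let $U$ be any neighbourhood of $\bar x$.*

(a) *If $\rho$ does not vanish identically on $\psi(\mu)$, then $\inf_{t>0}\omega_{TV}(t)>0$.*

(b) *If $\rho$ vanishes on $\psi(\mu)$, then $\gamma(t)\to0$ as $t\downarrow0$, and there are $\chi,L,\delta>0$ such that, for $0<t<\delta$,*

$$\omega_e(t)\le\chi\,\gamma(t)+\chi^2\|A\|\,t, \tag{2.8}$$

$$\gamma(t)\le L\,(t+\omega_{TV}(Lt)). \tag{2.9}$$

*In particular, $\psi(\nu)\neq\emptyset$ when $e(\mu,\nu;U)$ is small. The constants $\chi$ and $L$ do not depend on $\mu$.*

*Proof.* (a) Let $x\in\psi(\mu)$ with $\rho(x)>0$, and put $v=A(x-\bar x)$. Suppose that $x\in S(\bar x)$ and $\bar x\in S(x)$. Then

$$g(x)+Q(-v)=g(\bar x),\qquad g(\bar x)+Q(v)=g(x).$$

Hence $Q(v)+Q(-v)=0$. This means that $u^Tv$ is constant for $u\in D$, so $\Pi v=0$, a contradiction.

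Thus one of $S(x)$ and $S(\bar x)$ is a proper closed subset of $\psi(\mu)$. By Lemma 2.5(a), it is the optimal set for measures arbitrarily close to $\mu$ in total variation.

(b) Write $C=\{x:Gx\le b\}$. Choose $\chi$ so that Lemma 2.2 holds both for $G$ and for $G$ augmented by the rows of $\pm\Pi A$. Let $N\subset U$ be a closed ball of radius $R>0$ about $\bar x$, and put $\varrho_0=R/(2\chi)$.

*Step 1: reduction to tenders.* For $y\in\Pi A(C)$ let

$$X(y)=\operatorname{argmin}\{F_\mu(x):\ x\in C,\ \Pi Ax=y\}.$$

By (2.2), this set does not change when $\mu$ is replaced by any $\nu\in\mathcal M_1$. By hypothesis, $X(\Pi A\bar x)=\psi(\mu)$. Lemma 2.2 with $Z=Z'$ shows first that every $X(y)$ is nonempty, and then that

$$d_H(X(\Pi Ax),\psi(\mu))\le\chi\rho(x)\qquad(x\in C). \tag{2.10}$$

In particular, $X(\Pi Ax)$ meets $\operatorname{int}N$ whenever $\rho(x)\le\varrho_0$. Also, $x\in X(\Pi Ax)\subset\psi(\nu)$ for every $x\in\psi(\nu)$.

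For $0<\varrho\le\varrho_0$ define

$$\beta(\varrho)=\inf\{F_\mu(x)-\varphi(\mu):\ x\in C\cap N,\ \rho(x)\ge\varrho\}.$$

By compactness, $\beta(\varrho)\in(0,\infty]$.

Let $x\in C$ with $\rho(x)\ge\varrho$. Let $x_1$ be the point of the segment $[\bar x,x]$ with $\rho(x_1)=\varrho$, and pick $x_2\in X(\Pi Ax_1)\cap N$. Then

$$\beta(\varrho)\le F_\mu(x_2)-\varphi(\mu)\le F_\mu(x_1)-\varphi(\mu)\le\frac{\varrho}{\rho(x)}\,(F_\mu(x)-\varphi(\mu)).$$

Consequently,

$$t<\beta(\varrho)/\varrho\ \Longrightarrow\ \gamma(t)\le\varrho . \tag{2.11}$$

This proves that $\gamma(t)\to0$.

*Step 2: persistence.* Let $e(\mu,\nu;U)\le t$. If $t$ is small enough, the right side of (2.7) is below $\beta(\varrho_0)$. Every minimizer $x$ of $F_\nu$ on $C\cap N$ then has $\rho(x)<\varrho_0$. For such an $x$, a point of $X(\Pi Ax)\cap\operatorname{int}N$ also minimizes $F_\nu$ on $C\cap N$. By convexity it belongs to $\psi(\nu)$.

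If $\rho\ge\varrho_0$ somewhere on $\psi(\nu)$, convexity would give $x'\in\psi(\nu)$ with $\rho(x')=\varrho_0$. A point of $X(\Pi Ax')\cap N$ would then minimize $F_\nu$ on $C\cap N$ and have $\rho=\varrho_0$, which is impossible. So $\rho<\varrho_0$ on $\psi(\nu)$, and every value of $\rho$ on $\psi(\nu)$ is also taken on $\psi(\nu)\cap N$. By (2.10),

$$d_H(\psi(\mu),\psi(\nu))\le\chi\sup\{\rho(x):\ x\in\psi(\nu)\cap N\}. \tag{2.12}$$

*Step 3: proof of* (2.8). Let $x\in\psi(\nu)\cap N$ and $u\in\Lambda(x)\cap\partial Q_\nu(Ax)$. Choose $(\zeta,u')\in\operatorname{gph}\partial Q_\mu$ within distance $t$ of $(Ax,u)$. Put $v=Ax-\zeta$ and $c=A^T(u-u')$. Then

$$u'\in\partial Q_{\mu^v}(Ax),\qquad 0\in\partial h(x)+c+A^Tu' .$$

Thus $x$ minimizes $F_{\mu^v}+c^T(\cdot)$ on $C$. By Lemma 2.2, $F_\mu+c^T(\cdot)$ has a minimizer $x'$ on $C$ with $\|x'-x\|\le\chi t$. Since $u-u'$ lies in the range of $\Pi$,

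$$F_\mu(x')-\varphi(\mu)\le(u-u')^T\Pi A(\bar x-x')\le t\rho(x').$$

Hence $\rho(x')\le\gamma(t)$, and $\rho(x)\le\gamma(t)+\chi\|A\|t$. Now (2.12) gives (2.8).

*Step 4: proof of* (2.9). The function $h$ is convex and piecewise linear-quadratic on its polyhedral domain. So the graph of $\partial h$ is a finite union of polyhedra [16, Proposition 12.30]. The same is then true of the graph of

$$\Gamma(w)=\{(x,u):\ u\in D,\ w-A^Tu\in\partial h(x)\}.$$

By Robinson's theorem on such multifunctions [15, Proposition 1], there is $\kappa>0$ such that, for all sufficiently small $w$, every point of $\Gamma(w)$ lies within distance $\kappa\|w\|$ of $\Gamma(0)$.

Let $x\in C$ satisfy $\rho(x)>0$ and $F_\mu(x)-\varphi(\mu)\le t\rho(x)$. In particular, $A\ne0$. Apply Ekeland's principle with radius $\rho(x)/(2\|A\|)$. It yields $x'\in C$ with $\rho(x')\ge\rho(x)/2$, together with

$$u'\in\partial Q_\mu(Ax'),\qquad w\in\partial h(x')+A^Tu',\qquad\|w\|\le2\|A\|t .$$

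Thus $(x',u')\in\Gamma(w)$. Put $t'=2\kappa\|A\|t$. For $t$ below a threshold independent of $x$, there are $\tilde x$ and $\tilde u\in\Lambda(\tilde x)$ with $\|\tilde x-x'\|\le t'$ and $\|\tilde u-u'\|\le t'$.

Lemma 2.4 provides $\mu'$ with $\tilde u\in\partial Q_{\mu'}(Ax')$ and $d_{TV}(\mu,\mu')\le Ht'$. By (2.1), $\tilde x$ is optimal for the translate of $\mu'$ by $A(\tilde x-x')$. Lemma 2.2 removes the translation: there is $x''\in\psi(\mu')$ with $\|x''-\tilde x\|\le\chi\|A\|t'$.

Since $\rho$ vanishes on $\psi(\mu)$,

$$\rho(x'')\le\|A\|\operatorname{dist}(x'',\psi(\mu))\le\|A\|\,\omega_{TV}(Ht').$$

Therefore

$$\tfrac12\rho(x)\le\rho(x')\le\|A\|\big(t'+\chi\|A\|t'+\omega_{TV}(Ht')\big).$$

Taking the supremum over $x$ proves (2.9). □

COROLLARY 2.8. *Let $g$ be convex piecewise linear-quadratic and $C$ polyhedral. Let $\bar x\in\psi(\mu)$, let $U$ be a neighbourhood of $\bar x$, and let $0<\alpha\le1$. Let $\mathsf d$ be any one of $e(\cdot,\cdot;U)$, $d(\cdot,\cdot;U)$, $d_P$, and $d_{TV}$. The following are equivalent.*

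(i) *There is $c>0$ such that*

$$F_\mu(x)\ge\varphi(\mu)+c\,\|\Pi A(x-\bar x)\|^{1+1/\alpha}\quad\text{for all } x\in C\text{ near }\bar x. \tag{2.13}$$

(ii) *There are $L,\delta>0$ such that every $\nu\in\mathcal M_1$ with $\mathsf d(\mu,\nu)<\delta$ satisfies $\psi(\nu)\ne\emptyset$ and*

$$d_H(\psi(\mu),\psi(\nu))\le L\,\mathsf d(\mu,\nu)^\alpha .$$

(iii) *$\gamma(t)=O(t^\alpha)$ as $t\downarrow0$.*

*Proof.* Assume (i). Then $\rho=0$ on $\psi(\mu)$ near $\bar x$, and by convexity on all of $\psi(\mu)$. Choose the ball $N$ in the preceding proof so small that (2.13) holds on $C\cap N$. Then $\beta(\varrho)\ge c\varrho^{1+1/\alpha}$, and (2.11) gives $\gamma(t)\le(t/c)^\alpha$ for small $t$. This is (iii).

Assume (iii), say $\gamma(t)\le L_1t^\alpha$ for $0<t\le t_1$. Every $x\in\psi(\mu)$ has $\rho(x)\le\gamma(t)$ for all $t>0$, so $\rho$ vanishes on $\psi(\mu)$. For $x\in C$ with $\rho(x)>0$, the number $t=(F_\mu(x)-\varphi(\mu))/\rho(x)$ is therefore positive, and $\rho(x)\le\gamma(t)$. It follows that

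$$t\ge\min\{t_1,(\rho(x)/L_1)^{1/\alpha}\},$$

which gives (i). Moreover, (2.8) gives (ii) for $e$. By (2.4) and Lemma 2.3, (ii) follows for the other three distances.

Finally, (ii) for any of the four distances implies (ii) for $d_{TV}$. By Theorem 2.7(a), $\rho$ then vanishes on $\psi(\mu)$, and (2.9) gives (iii). □

*Remark* 2.9. Corollary 2.8 contains [18, Theorem 2.4]. If $Q_\mu$ is strongly convex near $A\bar x$, there is $\kappa>0$ such that, for $x\in C$ near $\bar x$,

$$\varphi(\mu)\le F_\mu\big(\tfrac{x+\bar x}2\big)\le\tfrac12F_\mu(x)+\tfrac12\varphi(\mu)-\tfrac\kappa4\|A(x-\bar x)\|^2 .$$

This implies (2.13) with $\alpha=1$. Thus, even under the hypotheses of [18], the distance in (1.3) can be replaced by $e$ or by $d_P$, and $U$ need only be a neighbourhood of a single solution.

For a finitely supported measure, $Q_\mu$ is piecewise linear and hence nowhere strongly convex. Such measures obey a dichotomy.

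PROPOSITION 2.10. *In the setting of Theorem 2.7, let $\mu$ have finite support. If $\Pi A\psi(\mu)$ is a single point, the statements of Corollary 2.8 hold with $\alpha=1$. Otherwise $\psi$ is Hausdorff discontinuous at $\mu$, even in total variation.*

*Proof.* The second assertion is Theorem 2.7(a). For the first, note that $h+Q_\mu(A\,\cdot)$ is convex piecewise linear-quadratic. Robinson's theorem therefore applies to the inverse of its subdifferential. The Ekeland point $x'$ in Step 4 thus satisfies $\operatorname{dist}(x',\psi(\mu))=O(t)$, uniformly in $x$. Since

$$\rho(x)\le2\rho(x')\le2\|A\|\operatorname{dist}(x',\psi(\mu)),$$

we get $\gamma(t)=O(t)$. □

The Prokhorov estimate also yields rates in the Wasserstein distances $\mathcal W_r$. For $r=1$ the exponent is the value $1/2$ known from [17]. No density is required of $\mu$.

PROPOSITION 2.11. *In the setting of Theorem 2.7, assume* (1.4) *and let $1\le r<\infty$. There is $L>0$ such that*

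$$d_H(\psi(\mu),\psi(\nu))\le L\,\mathcal W_r(\mu,\nu)^{r/(r+1)}$$

*whenever $\mathcal W_r(\mu,\nu)$ is sufficiently small. Under these hypotheses the exponent cannot be increased.*

*Proof.* Markov's inequality gives $d_P\le\mathcal W_r^{r/(r+1)}$, so Corollary 2.8 applies.

For sharpness we use the example discussed in [18] after Proposition 2.13. Let $m=s=1$, $g=0$, $A=1$, $C=[-1,1]$, $Q(t)=|t|$, and let $\mu$ be uniform on $[-\frac12,\frac12]$. Move the mass of $(0,\varepsilon)$ to $\varepsilon$ and that of $(-\varepsilon,0)$ to $-\varepsilon$. The optimal set changes from $\{0\}$ to $[-\varepsilon,\varepsilon]$, while $\mathcal W_r^r\le2\varepsilon^{r+1}$. □

The last two examples show that neither half of Theorem 2.7(b) holds for all convex $g$.

*Example* 2.12. Let $m=2$, $s=1$, $A=(0,1)$, $C=\mathbb R^2$, $Q(t)=3|t|$, $\mu=\delta_0$, and

$$g(x)=\|x\|-x_1+\tfrac12\|x\|^2 .$$

Then $F_\mu(0)=0$ and $F_\mu(x)\ge\frac12\|x\|^2+3|x_2|$. So $\gamma(t)=0$ for small $t$. By (2.2), $\psi(\nu)=\{0\}$ whenever $d_{TV}(\mu,\nu)\le\frac12$.

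For $0<\varepsilon\le1$, the solution of $P(\delta_\varepsilon)$ is $(\xi,\varepsilon)$, where $\xi>0$ solves

$$\xi=1-\xi/\sqrt{\xi^2+\varepsilon^2}.$$

Indeed, at this point $\partial g/\partial x_1=0$ and $|\partial g/\partial x_2|\le2$. With $R=\sqrt{\xi^2+\varepsilon^2}$, the equation gives

$$\varepsilon^2=\xi R(R+\xi)\le2(\xi+\varepsilon)^3 .$$

Hence $\xi\ge(\varepsilon^2/2)^{1/3}-\varepsilon$, although both $e(\mu,\delta_\varepsilon;U)$ and $d_P(\mu,\delta_\varepsilon)$ are at most $\varepsilon$. Thus (2.8) fails, and the two moduli of Theorem 2.6 are different.

*Example* 2.13. Let $m=s=1$, $A=1$, $C=[0,\infty)$, $Q(t)=\max\{0,-t\}$, $g(x)=x^4$, and $\mu=\delta_1$. Every $Q_\nu$ is nondecreasing, so $\psi(\nu)=\{0\}$ for all $\nu$. But $F_\mu(x)=x^4$ on $[0,1]$, and $\gamma(t)=t^{1/3}$ for $t<1$. Thus (2.9) fails, and (1.4) is not necessary for Lipschitz stability in this model.

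With $g(x)=x^2$ instead, one finds $\gamma(t)=t$ for $t<1$ and $\omega_{TV}=0$. So the linear term in (2.9) cannot be dropped. Example 1.1 shows the same for (2.8).

## 3. Applications to asymptotic analysis.

Let $\xi_1,\xi_2,\dots$ be independent with law $\mu$, and put $\mu_n=\frac1n\sum_{j\le n}\delta_{\xi_j}$. Denote by $\kappa_n$ the Lipschitz constant of $Q_{\mu_n}-Q_\mu$ on $\mathbb R^s$. It is measurable, being a supremum over rational pairs of points.

We bound $\kappa_n$ as in the proof of [18, Corollary 2.5]. There are bases $B_1,\dots,B_\ell$ of $W$ such that the cones $B_i\mathbb R^s_+$ cover $\mathbb R^s$, have disjoint interiors, and are regions of linearity of $Q$. For Lebesgue-almost all $\zeta$, the boundaries of the sets $\zeta+B_i\mathbb R^s_+$ are null for both measures. At such points,

$$\|\nabla(Q_{\mu_n}-Q_\mu)(\zeta)\|\le K\sum_{i=1}^\ell|(\mu_n-\mu)(\zeta+B_i\mathbb R^s_+)| .$$

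The $i$th term of the sum is at most the Kolmogorov–Smirnov statistic of the sample $(-B_i^{-1}\xi_j)_{j\le n}$. By Kiefer's inequality [11], such a statistic exceeds $\lambda/\sqrt n$ with probability at most $c(s)\exp(-\lambda^2)$. Hence there are $c_1,c_2>0$ with

$$\mathbf P(\sqrt n\,\kappa_n>\lambda)\le c_1\exp(-c_2\lambda^2)\qquad(n\in\mathbb N,\ \lambda>0). \tag{3.1}$$

The graphical distance lets us combine this sampling error with errors in the data.

PROPOSITION 3.1. *In the setting of Corollary 2.8, assume* (2.13). *There are $L,\delta>0$ such that, for all $n$ and $\lambda>0$, the following holds on an event of probability at least $1-c_1\exp(-c_2\lambda^2)$. Every $\nu\in\mathcal M_1$ with $d_P(\mu_n,\nu)+\lambda n^{-1/2}<\delta$ satisfies*

$$d_H(\psi(\mu),\psi(\nu))\le L\,\big(d_P(\mu_n,\nu)+\lambda n^{-1/2}\big)^\alpha .$$

*Proof.* Let $u\in\partial Q_\nu(Ax)$. By Lemma 2.3, the pair $(Ax,u)$ lies within $c_0\,d_P(\mu_n,\nu)$ of some $(\zeta,u')\in\operatorname{gph}\partial Q_{\mu_n}$. By (2.3), $u'$ lies within $\kappa_n$ of $\partial Q_\mu(\zeta)$. Thus

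$$e(\mu,\nu;U)\le c_0\,d_P(\mu_n,\nu)+\kappa_n .$$

Now apply (3.1) and Corollary 2.8. □

For example, suppose that every observation is displaced by at most $\varepsilon$, and that a fraction $\eta$ of the observations is then replaced arbitrarily. Both operations may depend on the whole sample. The resulting empirical measure $\nu$ has $d_P(\mu_n,\nu)\le\max\{\varepsilon,\eta\}$. Under (1.4), and for small $\varepsilon$ and $\eta$, its optimal set therefore has error of order $\varepsilon+\eta+n^{-1/2}$.

We conclude with a lower bound. Under a support condition, it shows that the modulus $\gamma$ is also detected by the empirical measures themselves. Let $N_i=\{y:\sigma(y)=v_i^Ty\}$ be the normal cone of $D$ at the vertex $v_i$. We assume that

$$\mu(A\bar x-\operatorname{int}N_i)>0\qquad(i=1,\dots,p). \tag{3.2}$$

Each $N_i$ has interior points, so (3.2) holds whenever $A\bar x$ lies in the interior of the support of $\mu$.

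PROPOSITION 3.2. *Let $g$ be convex and $C$ closed and convex, and let $\bar x\in\psi(\mu)$ satisfy* (3.2). *There are $c,p_0>0$ such that, for all large $n$,*

$$d_H(\psi(\mu),\psi(\mu_n))\ge c\min\{1,\gamma(n^{-1/2})\}$$

*on an event of probability at least $p_0$.*

*If, in addition, $g$ is piecewise linear-quadratic, $C$ is polyhedral, and $0<\alpha\le1$, then $n^{\alpha/2}d_H(\psi(\mu),\psi(\mu_n))$ is bounded in outer probability if and only if* (2.13) *holds.*

*Proof.* For the first assertion we may assume $\Pi A\ne0$, since otherwise $\gamma=0$. By (3.2), there are $R,\pi_0>0$ and Borel sets $E_i$ with $\mu(E_i)\ge\pi_0$ such that, for $z\in E_i$, the closed ball of radius $R$ about $A\bar x-z$ lies in $N_i$.

For $y$ in the range of $\Pi$ with $0<\|y\|\le R$, put

$$f_y(z)=\frac{\sigma(A\bar x+y-z)-\sigma(A\bar x-z)}{\|y\|}.$$

Then $|f_y|\le K$, and $f_y=v_i^Ty/\|y\|$ on $E_i$. The width of $D$ in the unit directions of the range of $\Pi$ is bounded below by some $w_0>0$. Therefore

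$$\operatorname{Var}f_y(\xi_1)=\tfrac12\mathbf E\,(f_y(\xi_1)-f_y(\xi_2))^2\ge\pi_0^2w_0^2 .$$

By the Berry–Esseen theorem there are $p_0>0$ and $n_0$, both independent of $y$, such that

$$\mathbf P\Big(\int f_y\,d(\mu_n-\mu)\le-2n^{-1/2}\Big)\ge2p_0\qquad(n\ge n_0). \tag{3.3}$$

Using (3.1), fix $\lambda>0$ such that $\mathbf P(\sqrt n\kappa_n>\lambda)\le p_0$ for all $n$.

Let $n\ge n_0$ with $\gamma(n^{-1/2})>0$, and put $\varrho=\min\{R,\gamma(n^{-1/2})/2\}$. By the definition of $\gamma$ and convexity, there is a nonrandom $x\in C$ with

$$\rho(x)=\varrho,\qquad F_\mu(x)-\varphi(\mu)\le\varrho n^{-1/2}.$$

Take $y=\Pi A(x-\bar x)$. With probability at least $p_0$, the event in (3.3) occurs and $\sqrt n\kappa_n\le\lambda$. Recall that $(Q_{\mu_n}-Q_\mu)(\zeta)$ depends only on $\Pi\zeta$. On this event we therefore have

$$F_{\mu_n}(x)-F_{\mu_n}(\bar x)=F_\mu(x)-\varphi(\mu)+\varrho\int f_y\,d(\mu_n-\mu)\le-\varrho n^{-1/2}.$$

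Every $x_n\in\psi(\mu_n)$ then satisfies

$$-\varrho n^{-1/2}\ge F_{\mu_n}(x_n)-F_{\mu_n}(\bar x)\ge-\kappa_n\rho(x_n)\ge-\lambda n^{-1/2}\|A\|\,\|x_n-\bar x\| .$$

Thus $\operatorname{dist}(\bar x,\psi(\mu_n))\ge\varrho/(\lambda\|A\|)$, and this is also true if $\psi(\mu_n)$ is empty. The first assertion follows.

For the second, (2.13) implies boundedness in outer probability by Proposition 3.1 with $\nu=\mu_n$. Conversely, such boundedness and the first assertion give $\gamma(n^{-1/2})=O(n^{-\alpha/2})$. Since $\gamma$ is nondecreasing, $\gamma(t)=O(t^\alpha)$, and Corollary 2.8 yields (2.13). □
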